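# CAM-Based Explanations of Optimally Trained, Very Deep Bias-Free CNNs Collapse to a Single Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** CAM-based saliency maps can highlight pixels that a classifier cannot see. This has been proved for GradCAM on a shallow network at initialization. We determine what these maps become after optimal training, at finite width and large depth. We consider ReLU CNNs without hidden biases or normalization layers, ending with $L$ zero-padded $3\times3$ layers on an $n\times n$ grid ($n\ge7$), global average pooling, and an affine classifier. The network either globally minimizes the cross-entropy with weight decay and fits the data, or maximizes the margin. Under mild conditions on the width and the training set, we prove that the last activation maps of every image are multiples of the single function $\sin\frac{\pi i}{n+1}\sin\frac{\pi j}{n+1}$, up to an error exponentially small in $L/n^2$. Thus every CAM-based explanation at the last layer, HiResCAM and LayerCAM included, is either nearly blank or nearly this centered bump, even if the center of the image is hidden from the network. For arbitrary weights, avoiding a collapse to one shape costs an exponential factor in the margin. The limit is the same with residual blocks when the weight decay is small enough, and the depth scale $n^2$ is sharp up to a logarithm.

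## 1 Introduction

When an image classifier is used for a decision that matters, its user wants to know which part of the image led to that decision. For convolutional networks, a common answer is a class activation map (CAM) [2]: the activation maps of the last convolutional layer are combined linearly and displayed on top of the image. GradCAM [3] and its many variants differ in the coefficients of this combination. They share one premise, namely that the location of an activation says something about the location of the evidence.

Taimeskhanov, Sicre and Garreau [1] tested these methods by building a *wall*, that is, by preventing a network from seeing part of its input, the *dead zone*. They proved that GradCAM gives a positive expected score to the dead zone of a one-layer CNN at initialization, and they observed a similar behavior in a trained VGG model. They traced the failure to the use of one global coefficient per map. HiResCAM [4], whose coefficients are local, passed their test. They left open a theory for trained networks, for ResNet-like architectures [6], and for other methods such as LayerCAM [5].

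ResNet-like architectures are the case in which one expects no problem. They end with global average pooling (GAP), so global coefficients involve no approximation. GradCAM then coincides with HiResCAM, and the class score is, up to an intercept, exactly the average of the class activation map. This is the usual argument for the faithfulness of these maps [4]. However, the training objective only sees the average of the map. Nothing asks the network to put the activations where the evidence is, so we must find out where training puts them.

We answer this question for optimally trained, bias-free ReLU networks whose last stage consists of $L$ zero-padded $3\times3$ layers on an $n\times n$ grid. **As $L$ grows, all last-layer activation maps become multiples of the first Dirichlet eigenfunction of the grid. The limit does not depend on the image, the class, the training set, or the position of the wall.** The network still classifies its training set perfectly. The failure lies in the activations themselves, so no choice of channel coefficients can repair it.

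The architecture does not force this behavior, since a $3\times3$ filter can copy its input unchanged. Weight decay does. A filter of unit norm that copies has gain $1$, whereas a filter of unit norm that averages has gain almost $3$. The cheapest way to carry a decision through many layers is therefore to encode it in the amplitude of the smoothest available map.

Our results are asymptotic in the depth, and the exact limit concerns global optimizers. We do not prove that gradient descent finds them.

### 1.1 Related work

The closest work is [1], from which we take the wall test and its metric. There, the wall comes right after the explained layer, so the gradient at that layer reveals it. Here it comes before the last stage, for instance on the input itself. Other criticisms of saliency maps rely on randomization tests [7] or on fine-tuning against the explanation method [8]. Our training objectives are the standard ones. On the empirical side, [9] found that a fixed centered Gaussian is a strong localization baseline, and [10] found that the last-layer units of deep networks depend on pixels far from their own position.

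It is known that depth and weight decay together favor low rank. Timor, Vardi and Shamir [11] bound an average of the stable ranks of the weight matrices by comparison with a shallow network extended by cheap layers, and we use this comparison. Jacot [12] explains how finite datasets can be fitted through a rank-one bottleneck. Wen and Jacot [13] show, under a condition on the Jacobian, that most layers of a nearly norm-minimal cyclic CNN keep few frequencies. Related results appear in [14, 15]. The bounds on activations in [13, 14] are polynomial in the depth, and none of these works identifies a saliency map. For that we need control of the *last* layer, on all inputs. We obtain it with an exponential rate and an explicit limit.

Tomasini et al. [16] observe that trained filters become low-pass, and analyze the resulting diffusion assuming constant filters. Exponential smoothing is also known when the spatial operator is fixed, as in graph networks [18] or in the tangent kernel of linear zero-padded CNNs [17], where Dirichlet eigenfunctions appear. In our setting the network is non-linear and every filter is learned.

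### 1.2 Organization of the paper

Section 2.1 describes the model, and Section 2.2 gives the expressions of the saliency maps and of their limit. The two main theorems are in Section 2.3. Section 3 treats residual blocks and shows that a depth of order $n^2$ is needed. We conclude in Section 4. All proofs are in the Appendix.

## 2 Mathematical description

Throughout, $\|\cdot\|$ is the Euclidean norm of an array, $\sigma=\max(0,\cdot)$ acts coordinate-wise, and $n\ge7$. This includes the usual $7\times7$ and $14\times14$ grids.

### 2.1 A deep CNN

Images $\xi$ belong to a compact set $\mathcal X$, for instance $[0,1]^{3\times224\times224}$. The model has three parts.

**Stem.** The stem maps $\xi$ to $z(\xi)\in\mathbb R_+^{V_0\times n\times n}$. It is any fixed composition of ReLUs, max or average poolings, walls, and $J\ge0$ bias-free convolutions with trainable weights $U_1,\dots,U_J$ of any size and stride. A *wall* sets a fixed set of entries to zero. We only use that $z$ is continuous and positively homogeneous of degree one in each $U_j$.

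**Last stage.** Let $H_0$ be $z(\xi)$ completed with zero channels, so that it has $V\ge V_0$ channels. For $\ell\in[L]$ and $u\in[n]^2$, set
$$
H_\ell:=\sigma(F_\ell\star H_{\ell-1}),\qquad (F\star H)(u):=\sum_{d\in\{-1,0,1\}^2}F(d)\,H(u+d),
$$
where $F(d)\in\mathbb R^{V\times V}$ and $H$ vanishes outside $[n]^2$. The last activation maps are $B(\xi):=H_L$, with channels $B^{(v)}$.

**Classifier.** The scores of the $C\ge2$ classes are $y(\xi):=W\,\mathrm{GAP}(B(\xi))+b$. We write $W_c$ for the rows of $W$ and $\theta$ for the whole network. The norm $\|\theta\|$ is that of all weights except the intercept $b$.

**Training.** The training set $(\xi_i,c_i)_{i\in[N]}$ contains every class. The margins, the minimal margin, and the cross-entropy are
$$
m_{i,c}:=y_{c_i}(\xi_i)-y_c(\xi_i)\quad(c\ne c_i),\qquad M:=\min_{i,c}m_{i,c},\qquad \mathcal L:=\sum_{i}\log\Big(1+\sum_{c\neq c_i}e^{-m_{i,c}}\Big).
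$$

**Definition 1 (Optimal training).** A network is *optimally trained* if one of the following holds:

- (a) for some $\lambda>0$ it globally minimizes $\mathcal L+\lambda\|\theta\|^2$, and it fits the data in the sense that $\mathcal L\le 1/2$;
- (b) it maximizes $M$ subject to $\|\theta\|\le1$.

All layers are trained, including the stem. We need the stem to be able to tell the classes apart.

**Assumption 1.** We have $V\ge V_0+4$. Moreover, for some stem weights, $z(\xi_i)$ is not a positive multiple of $z(\xi_j)$ whenever $c_i\ne c_j$.

If the stem is just a wall, the second condition says that the visible parts of two images with different labels are never proportional.

### 2.2 Closed-form expressions

**Definition 2 (CAM-based map).** A *CAM-based map* is a map of the form
$$
\Lambda=\sigma\Big(\sum_{v=1}^V\alpha_vB^{(v)}(\xi)\Big)\in\mathbb R_+^{n\times n},
$$
where $\alpha\in\mathbb R^V$ may depend in any way on the network, the image, and the class.

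GradCAM++, XGradCAM, ScoreCAM, Opti-CAM and AblationCAM all have this form [1, Appendix A]. In our model, the gradient of $y_c$ with respect to $B^{(v)}$ equals $W_{c,v}/n^2$ at every position. Hence the methods with local coefficients have this form too. Up to a positive factor,
$$
\alpha=W_c\ \text{ for GradCAM and HiResCAM},\qquad \alpha=\sigma(W_c)\ \text{ for LayerCAM}. \tag{1}
$$

Now set $\omega:=\pi/(n+1)$ and define
$$
\Phi(i,j):=\frac{2}{n+1}\sin(i\omega)\sin(j\omega),\qquad \rho:=1+2\cos^2\omega .
$$
The map $\Phi$ is positive, has unit norm, and peaks at the center of the grid. By Lemma 1 in the Appendix, $\rho$ is the largest possible gain of a filter of unit norm, and this gain is attained on $\Phi$.

Let $\Gamma$ be the maximum of $\|z(\xi)\|$ over $\xi\in\mathcal X$ and over stem weights with all $\|U_j\|=1$. For a network with $M>0$, the *normalized margin* is
$$
\gamma(\theta):=\frac{M}{P},\qquad P:=\frac\Gamma n\,\|W\|\prod_{j=1}^J\|U_j\|\prod_{\ell=1}^L\big(\rho\|F_\ell\|\big).
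$$
For optimally trained networks, it does not deteriorate with depth.

**Proposition 1 (Margin of optimal networks).** *Under Assumption 1, there are $L_0,\gamma_0,\lambda_0>0$, independent of $L$ and $V$, such that the following holds for all $L\ge L_0$. Every optimally trained network satisfies $\gamma(\theta)\ge\gamma_0$. If $\lambda\le\lambda_0/L$, every global minimizer of $\mathcal L+\lambda\|\theta\|^2$ satisfies $\mathcal L\le1/2$.*

The proof is in Appendix B.

### 2.3 Theoretical analysis

Let $\xi_*$ be a training image for which $\|B(\xi_i)\|$ is largest. Our first result makes no assumption on how the network was obtained.

**Theorem 1 (Collapse to one shape, arbitrary weights).** *Let $\theta$ be any network as in Section 2.1 with $M>0$. For every image $\xi\in\mathcal X$,*
$$
\min_{t\ge0}\|B(\xi)-tB(\xi_*)\|\le\frac{1}{\gamma(\theta)^2}\exp\Big(-\frac{L}{12(n+1)^2}\Big)\|B(\xi_*)\| .
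$$

The coefficients in Eq. (1) do not depend on the image. Therefore **a network can make the shape of these explanations depend appreciably on the image only if its normalized margin is exponentially small in $L/n^2$**. By Proposition 1, a margin independent of $L$ is available.

For optimal networks we identify the common shape. This is our main result.

**Theorem 2 (The limit map, optimal weights).** *Suppose that Assumption 1 holds, that $L\ge L_0$, and that $\theta$ is an optimally trained network as in Section 2.1. Set*
$$
\delta:=\frac{8n^{3/2}}{\gamma_0}\exp\Big(-\frac{L}{72(n+1)^2}\Big),\qquad \beta(\xi):=\max\big(\|B(\xi)\|,\|B(\xi_*)\|\big).
$$
*There is a unit vector $\mathbf e\in\mathbb R^V_+$ such that the following holds for every $\xi\in\mathcal X$.*

1. *The activations satisfy $\min_{t\ge0}\|B(\xi)-t\,\mathbf e\otimes\Phi\|\le\delta\,\beta(\xi)$.*
2. *Every CAM-based map satisfies $\min_{t\ge0}\|\Lambda-t\Phi\|\le\delta\,\|\alpha\|\,\beta(\xi)$.*
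3. *If $y_c(\xi)-b_c\ge\tau M$ for some $\tau>0$, then the GradCAM, HiResCAM and LayerCAM maps of class $c$ are non-zero and satisfy*
$$
\Big\|\frac{\Lambda}{\|\Lambda\|}-\Phi\Big\|\le\frac{\sqrt2\,\delta}{\tau\gamma_0}. \tag{2}
$$

*If $c$ is a class with smallest intercept, the condition in item 3 holds for every image assigned to $c$ with margin at least $2\tau M$. In particular, it holds with $\tau=1/2$ for all training images of that class.*

Item 2 says that every explanation is nearly blank or nearly proportional to $\Phi$. Item 3 rules out the first case whenever the image contributes a non-negligible positive amount to the score being explained. Some condition is needed, because a class can be predicted from its intercept alone.

**Walls.** Let $D\subset[n]^2$ be the set of grid cells lying in the dead zone. The metric of [1], computed before up-sampling, is $\mu(\Lambda):=\|\mathbf 1_D\Lambda\|/\|\Lambda\|$, and ideally it should vanish. Under the condition of item 3, Eq. (2) gives
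$$
\big|\,\mu(\Lambda)-\|\mathbf 1_D\Phi\|\,\big|\le\frac{\sqrt2\,\delta}{\tau\gamma_0}.
$$
The limit $\|\mathbf 1_D\Phi\|$ is positive for every non-empty $D$. It is exactly the value the same region would get if there were no wall.

For a bottom band covering a fraction $a$ of the image, $\|\mathbf 1_D\Phi\|^2$ tends to $a-\frac{\sin 2\pi a}{2\pi}$ as $n$ grows. For the central square covering a quarter of the image, $\|\mathbf 1_D\Phi\|$ tends to $\frac12+\frac1\pi\approx0.82$. In the latter case, for $L$ large, **HiResCAM attains its maximum in the part of the image that the network cannot see.** Since $\Phi$ does not depend on the labels either, these methods also fail the label randomization test of [7] in this regime.

**Limitations.** We did not optimize the constants, and the bounds are not informative at the depths of standard architectures. Hidden biases and normalization layers are excluded. Gradient descent may also stop at solutions of higher rank than the global optimum [15]. To such solutions only Theorem 1 applies.

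The proofs are in Appendices C and D. They rest on two inequalities that hold for every layer, whatever its weights, once it is normalized to have $\|F\|=1/\rho$. First, the layer shrinks the *area* spanned by two non-negative inputs (Lemma 2). This gives Theorem 1. Second, it does not expand a family of weighted norms (Lemma 4). This is needed because GAP rewards flat maps, so the last layers could conceivably turn $\Phi$ into something flatter. The weighted norms show that this never pays.

## 3 Scope of the phenomenon

We now examine two possible ways around Theorem 2: adding skip connections, and using fewer layers.

### 3.1 Residual model

Take $L$ even, and replace each pair of layers of the last stage by the basic block of [6] without normalization:
$$
H_{\ell+2}:=\sigma\big(H_\ell+F_{\ell+2}\star\sigma(F_{\ell+1}\star H_\ell)\big).
$$
Copying is now free. Amplifying is not, and amplification dominates when the weight decay is small.

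**Corollary 1 (Residual blocks).** *Suppose that Assumption 1 holds, and fix $V$ and an even $L\ge L_0$. There is $\lambda_1>0$ such that, for $0<\lambda\le\lambda_1$, every residual network that globally minimizes $\mathcal L+\lambda\|\theta\|^2$ satisfies the conclusions of Theorem 2 with $2\delta$ in place of $\delta$.*

The threshold $\lambda_1$ may depend on $L$ and $V$, and we do not estimate it.

### 3.2 A two-image dataset

Let $\mathcal X=[0,1]^{n\times n}$, and let the stem be a wall hiding a set $D$. Let $p$ be a pixel at distance at least $n/8$ from both $D$ and $\mathbb Z^2\setminus[n]^2$. The training set consists of the blank image, with label $0$, and the image $\mathbf 1_p$, with label $1$. We return to the model of Section 2.1.

**Proposition 2 (The depth scale is $n^2$).** *Let $\Lambda$ be the GradCAM map of class $1$ at $\mathbf 1_p$, for a network optimally trained on this dataset.*

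1. *If $L\le n^2/200$, then $\Lambda\ne0$ and $\sum_u\|u-p\|^2\Lambda(u)\le12L\sum_u\Lambda(u)$. In particular, $D$ receives at most a fraction $768L/n^2$ of the total score $\sum_u\Lambda(u)$.*
2. *For every $L$, we have $\big\|\Lambda/\|\Lambda\|-\Phi\big\|\le C_0\,n^{11/2}e^{-L/(72(n+1)^2)}$, where $C_0$ is an absolute constant.*

Thus **on this dataset, GradCAM locates the object when $L\ll n^2$ and loses it when $L\gg n^2\log n$.** Both results of this section are proved in Appendix E.

## 4 Conclusion

We computed the large-depth limit of CAM-based explanations for optimally trained, bias-free, zero-padded CNNs with global average pooling. Up to scale, the limit is one fixed map, determined by the grid and not by the data. These methods therefore see through walls after training, in the architecture where the map decomposes the class score exactly. Such a decomposition does not ensure that the map locates anything.

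Two questions remain. The first is whether gradient descent produces the same spatial collapse when it stops at solutions of higher rank. The second is what replaces $\Phi$ when hidden biases or batch normalization are present.

## A Technical results

**Notation.** Set $\kappa:=(n+1)^{-2}$. The vectors $\varphi_j(i):=\sqrt{2/(n+1)}\,\sin(ij\omega)$, $j\in[n]$, form an orthonormal basis of $\mathbb R^n$. With $\varphi:=\varphi_1$, we have $\Phi=\varphi\otimes\varphi$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^V\otimes\Phi$, and let $Z:=\sum_u\Phi(u)$. We also use $\star$ for zero-padded three-tap convolutions in one dimension.

Let $w:=(\cos\omega,1,\cos\omega)$, so that $\|w\|^2=\rho$. Let $K$ be the matrix of $h\mapsto\rho^{-1}w\star h$. It is symmetric, has non-negative entries, and satisfies $K\varphi=\varphi$. The operator $\mathbf K:=K\otimes K$ is the convolution with a non-negative $3\times3$ filter of norm $1/\rho$, and $\mathbf K\Phi=\Phi$.

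**Lemma 1 (Gain of a layer).** *For all $F$ and $H$,*
$$
\|F\star H\|^2\le\rho^2\|F\|^2\Big((1-\kappa)\|H\|^2+\kappa\,\big\|\Pi|H|\big\|^2\Big).
$$
*In particular, $\|F\star H\|\le\rho\|F\|\|H\|$.*

*Proof.* Taking absolute values, we may assume that all entries are non-negative.

*One dimension.* Let $f=(f_{-1},f_0,f_1)\ge0$ have unit norm, and write $h\in\mathbb R^n$ as $x\varphi+g$ with $g\perp\varphi$. We claim that
$$
\|f\star h\|^2\le\rho\,\mathcal N(h)^2,\qquad \mathcal N(h)^2:=\|h\|^2-3\kappa\|g\|^2. \tag{3}
$$
Let $(Th)_i:=h_{i+1}$, $S:=(T+T^\top)/2$ and $A:=(T-T^\top)/2$. Then $S\varphi_j=\cos(j\omega)\varphi_j$ and $\langle h,Ah\rangle=0$. Moreover,
$$
E(h):=\|h\|^2-\|Sh\|^2=\|Ah\|^2+\tfrac12(h_1^2+h_n^2),\qquad \langle Sh,Ah\rangle=\tfrac14(h_n^2-h_1^2).
$$
Put $s:=(f_1+f_{-1})/\sqrt2$ and $a:=(f_1-f_{-1})/\sqrt2$, so that $f_0^2+s^2+a^2=1$ and $|a|\le s$. Since $f\star h=(f_0+\sqrt2sS+\sqrt2aA)h$,
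$$
\|f\star h\|^2=\|(f_0+\sqrt2sS)h\|^2+2a^2E(h)+(sa-a^2)h_n^2-(sa+a^2)h_1^2 .
$$
Substitute $h=x\varphi+g$ in the last two terms, and use $\varphi(1)=\varphi(n)$ and $g_1^2+g_n^2\le2E(g)$. Their sum is at most
$$
4\varphi(1)|ax|\sqrt{E(g)}+2(s|a|-a^2)E(g)\le2a^2x^2+\big(2s|a|-2a^2+0.1\big)E(g),
$$
because $2\varphi(1)^2\le0.1$ for $n\ge7$. We have now bounded $\|f\star h\|^2$ by a quadratic form that is diagonal in the basis $(\varphi_j)$.

Note that $\sin^2\omega\le0.15$ and $\rho=3-2\sin^2\omega$. By Cauchy–Schwarz, the coefficient of $x^2$ is at most $(1-a^2)\rho+a^2(2\sin^2\omega+2)\le\rho$. For $j\ge2$, the coefficient of $\langle h,\varphi_j\rangle^2$ is
$$
q_j=(f_0+\sqrt2s\cos j\omega)^2+(2s|a|+0.1)\sin^2j\omega .
$$

- If $j\omega\le\pi/2$, Cauchy–Schwarz and $2s|a|\le1$ give $q_j\le3-0.9\sin^2 2\omega\le3-3\sin^2\omega$.
- If $j\omega>\pi/2$, the cosine is negative. Using $|a|\le s$, we get $q_j\le f_0^2+2s^2+0.1\le2.1\le3-3\sin^2\omega$.

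In both cases $q_j\le\rho-\sin^2\omega$. Since $\sin^2\omega\ge9\kappa\ge3\kappa\rho$, Eq. (3) follows.

*Two dimensions.* Let $f$ and $h$ have one channel, with rows $f_d$ and $h_i$. Set $\bar f_d:=\|f_d\|$ and $r_i:=\mathcal N(h_i)$. Row $i$ of $f\star h$ is $\sum_df_d\star h_{i+d}$, so by Eq. (3) its norm is at most $\sqrt\rho\,(\bar f\star r)_i$. A second use of Eq. (3) gives $\|f\star h\|\le\rho\|f\|\,\mathcal N(r)$.

Let $\Delta$ denote the distance to $\mathbb R\varphi$, and put $t_i:=\langle h_i,\varphi\rangle\ge0$ and $e_i:=\Delta(h_i)$. Then $0\le r_i-t_i\le e_i$, so $\Delta(t)\le\Delta(r)+\|e\|$. Hence
$$
\|h-\Pi h\|^2=\|e\|^2+\Delta(t)^2\le3\big(\|e\|^2+\Delta(r)^2\big),
$$
and therefore
$$
\mathcal N(r)^2=\|h\|^2-3\kappa\big(\|e\|^2+\Delta(r)^2\big)\le\|h\|^2-\kappa\|h-\Pi h\|^2 .
$$

*Several channels.* For each output channel, apply the triangle inequality, the one-channel bound, and Cauchy–Schwarz over the input channels. Then sum the squares. ∎

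We write $|X\wedge Y|$ for the area of the parallelogram spanned by $X$ and $Y$.

**Lemma 2 (Contraction of areas).** *For every $F$ and all $X,Y\ge0$,*
$$
|\sigma(F\star X)\wedge\sigma(F\star Y)|\le\Big(1-\frac\kappa{12}\Big)\rho^2\|F\|^2\,|X\wedge Y| .
$$

*Proof.* For a matrix $Q$, let $q(Q)$ be the sum of its two largest squared singular values. Let $Q_F$ be the matrix of $H\mapsto F\star H$. We first show that
$$
q(Q_F)\le2\Big(1-\frac\kappa{12}\Big)\rho^2\|F\|^2. \tag{4}
$$
The number $q(Q)$ is the maximum of $\|Qh\|^2+\|Qh'\|^2$ over orthonormal pairs, so it is subadditive over blocks of rows. Since $q(Q)=q(Q^\top)$, it is also subadditive over blocks of columns. It thus suffices to prove Eq. (4) for one input channel and one output channel.

Let $h,h'$ be the two leading right singular vectors, and let $h_t:=h\cos t+h'\sin t$. For $t$ uniform on $[0,2\pi]$,
$$
\mathbb E\langle|h_t|,\Phi\rangle=\frac2\pi\sum_u\Phi(u)\sqrt{h(u)^2+h'(u)^2}\le\frac{2\sqrt2}\pi .
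$$
So $\langle|h_t|,\Phi\rangle^2\le8/\pi^2\le5/6$ for some $t$. By Lemma 1, the second squared singular value is at most $\|F\star h_t\|^2\le(1-\kappa/6)\rho^2\|F\|^2$, and the first is at most $\rho^2\|F\|^2$. This proves Eq. (4).

We now add the ReLU. If $X$ and $Y$ are linearly dependent, one is a non-negative multiple of the other, and both areas vanish. Otherwise, scale them to unit norm and set $k:=\langle X,Y\rangle\in[0,1)$. The linear map on their span that sends $X$ to $X'$ and $Y$ to $Y'$ has squared Frobenius norm
$$
\frac{\|X'\|^2+\|Y'\|^2-2k\langle X',Y'\rangle}{1-k^2}=\frac{(1-k)(\|X'\|^2+\|Y'\|^2)+k\|X'-Y'\|^2}{1-k^2}.
$$
For $X'=F\star X$ and $Y'=F\star Y$, this is at most $q(Q_F)$. Since $k\ge0$, applying $\sigma$ to $X'$ and $Y'$ does not increase it. Finally, a linear map defined on a plane multiplies areas by the product of its two singular values, which is at most half its squared Frobenius norm. ∎

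The next inequality is in the spirit of [20]. Its proof combines a case of Efron's monotonicity theorem [19], which we reprove, with a contraction argument familiar from non-linear Perron–Frobenius theory [21].

**Lemma 3 (Three functions).** *Let $p_1,p_2,p_3$ be log-concave sequences whose supports are finite intervals of $\mathbb Z$. Let $(X_1,X_2,X_3)$ have law proportional to $p_1(x_1)p_2(x_2)p_3(x_3)\mathbf 1_{x_1+x_2+x_3=0}$. Then, for all real functions $\psi_1,\psi_2,\psi_3$,*
$$
\mathbb E\prod_{j=1}^3\psi_j(X_j)\le\prod_{j=1}^3\big(\mathbb E\,\psi_j(X_j)^2\big)^{1/2}.
$$

*Proof.* The support of each $X_j$ is an interval.

*A coupling.* Let $Y$ and $Y'$ follow the laws of $X_2$ given $X_1=x$ and given $X_1=x+1$. The laws of $Y'$, $Y$ and $Y'+1$ are respectively proportional to
$$
p_2(y)p_3(-x-1-y),\qquad p_2(y)p_3(-x-y),\qquad p_2(y-1)p_3(-x-y).
$$
By log-concavity of $p_3$ and $p_2$, these three laws increase in the likelihood ratio order. The quantile coupling therefore gives $Y'\le Y\le Y'+1$. Under this coupling, when $X_1$ increases by one, exactly one of $X_2,X_3$ changes, and it decreases by one. The same holds for any permutation of the indices.

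*Maximizers are positive.* Fix $r>2$. Choose non-negative $\psi_j$ maximizing $\mathbb E\prod_j\psi_j(X_j)$ subject to $\mathbb E\psi_j(X_j)^r=1$. The maximum is at least $1$. The support of $(X_1,X_2,X_3)$ is connected under moves that add one to a coordinate and subtract one from another.

Suppose that $\prod_j\psi_j$ vanishes somewhere on this support. Then it vanishes at a neighbor of a point where it is positive, and at most two factors vanish at that neighbor. Raising them to $\varepsilon$ increases the objective by at least a constant times $\varepsilon^2$, and increases the norms by $O(\varepsilon^r)$. This contradicts maximality for small $\varepsilon$.

*Maximizers are constant.* Let $R\ge1$ be the smallest number bounding all the ratios $\psi_j(x\pm1)/\psi_j(x)$ within the supports. By the equality case of Hölder's inequality, $\psi_1(x)^{r-1}$ is proportional to $\mathbb E[\psi_2(X_2)\psi_3(X_3)\mid X_1=x]$. By the coupling, this quantity changes by a factor at most $R$ between neighboring values of $x$. The same is true for $\psi_2$ and $\psi_3$. Thus $R^{r-1}\le R$, which forces $R=1$.

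The maximum is therefore $1$. Letting $r$ decrease to $2$ proves the lemma for non-negative functions, and the general case follows by taking absolute values. ∎

For $k\ge0$, let $g_k:=K^k\mathbf 1$ and $G_k:=g_k\otimes g_k=\mathbf K^k\mathbf 1$. Define
$$
\|H\|_{(k)}^2:=\sum_u\frac{G_k(u)}{\Phi(u)}\|H(u)\|^2 .
$$
In one dimension we use the same notation, with the weight $g_k/\varphi$.

**Lemma 4 (Weighted gain of a layer).** *For all $k$, $F$ and $H$,*
$$
\|\sigma(F\star H)\|_{(k)}\le\rho\|F\|\,\|H\|_{(k+1)}. \tag{5}
$$
*Moreover $G_k\ge\Phi/\max\Phi$, and, if $\epsilon_k:=n^3e^{-\kappa k}\le1$,*
$$
(1-\epsilon_k)^2Z\,\Phi\le G_k\le(1+\epsilon_k)^2Z\,\Phi. \tag{6}
$$

*Proof.* The sequences $w$ and $\varphi$ are log-concave. Convolution and restriction to an interval preserve log-concavity, so $g_k$ is log-concave. It is also positive, and symmetric under $i\mapsto n+1-i$. Let $Z_1:=\sum_i\varphi(i)=\langle g_k,\varphi\rangle$, and consider the probability law
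$$
\mathbb P(i,d):=\frac{g_k(i)\,w_d\,\varphi(i+d)}{\rho Z_1},\qquad i,\ i+d\in[n],\quad d\in\{-1,0,1\}.
$$
The law of $i$ is $g_k\varphi/Z_1$, and the law of $i+d$ is $g_{k+1}\varphi/Z_1$. By symmetry, $\sum_ig_k(i)\varphi(i\pm1)=\langle g_k,S\varphi\rangle=Z_1\cos\omega$, so the law of $d$ is $w_d^2/\rho$.

Apply Lemma 3 to $(i,d,-i-d)$, with the three factors $(f\star h)_i/\varphi(i)$, $f_d/w_d$ and $h_{i+d}/\varphi(i+d)$. This gives
$$
\frac{\|f\star h\|_{(k)}^2}{\rho Z_1}\le\frac{\|f\star h\|_{(k)}}{\sqrt{Z_1}}\cdot\frac{\|f\|}{\sqrt\rho}\cdot\frac{\|h\|_{(k+1)}}{\sqrt{Z_1}},
$$
that is, $\|f\star h\|_{(k)}\le\sqrt\rho\,\|f\|\|h\|_{(k+1)}$. The two-dimensional weights factorize. We can therefore pass to two dimensions and to several channels as in Lemma 1, now with $r_i:=\|h_i\|_{(k+1)}$. The ReLU does not increase a weighted norm, so Eq. (5) holds.

Applying $\mathbf K^k$ to $\mathbf 1\ge\Phi/\max\Phi$ gives $G_k\ge\Phi/\max\Phi$. Finally, the $\varphi_j$ are eigenvectors of $K$. By Eq. (3), their eigenvalues have modulus at most $e^{-\kappa}$ for $j\ge2$. Expanding $\mathbf 1$ in this basis and using $|\varphi_j|\le j\varphi$, we get $|g_k-Z_1\varphi|\le\epsilon_kZ_1\varphi$. Since $Z=Z_1^2$, Eq. (6) follows. ∎

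## B Proof of Proposition 1

**A reference network.** Fix stem weights as in Assumption 1, and write $z_i:=z(\xi_i)$. Name the classes $0,\dots,C-1$. All images with $z_i=0$ share one label, which we may take to be $0$.

Let $a_2(z)$ be the sum of the entries of $z$. Non-zero tensors with different labels have different normalizations $z_i/a_2(z_i)$. Hence, for a generic linear form $a_1$ with positive coefficients, they have different ratios $r_i:=a_1(z_i)/a_2(z_i)>0$. By piecewise linear interpolation in the ratio, with knots $r'_j$ taken among $0$ and the $r_i$, there is a function with at most $N$ terms,
$$
t(z)=\sum_j\eta_j\,\sigma\big(a_1(z)-r'_j\,a_2(z)\big),
$$
such that $t(z_i)=c_i$ for all $i$. We compute $t$ in three steps.

1. List the grid as a path $u_1,\dots,u_{n^2}$ of adjacent cells ending at a corner. Layer $k$ copies the $V_0$ channels of $z$ and updates one extra channel for each form $a\in\{a_1,a_2\}$:
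$$
Q_k(u):=Q_{k-1}(u+u_{k-1}-u_k)+\sum_va(v,u_k)\,z^{(v)}(u).
$$
Here $a(v,u)$ are the coefficients of $a$, and the first term is absent for $k=1$. Everything is non-negative, and $Q_{n^2}(u_{n^2})=a(z)$.
2. Shift these two channels diagonally $n-1$ times, so that $u_{n^2}$ moves to the opposite corner $u^\circ$. All other entries leave the grid.
3. Using central taps only, add the terms of $t$ one at a time, and take the difference of the positive and negative parts. Five channels suffice: $a_1$, $a_2$, the current term, and the two partial sums.

After a number $L_0$ of layers, the first channel equals $c_i\mathbf 1_{u^\circ}$ on input $\xi_i$. Let the remaining $k=L-L_0$ layers apply $\mathbf K$ to this channel. Its average becomes $c_iG_k(u^\circ)/n^2$.

Choose the classifier so that $y_c(\xi_i)=c\,c_i-c^2/2$. Every margin is then $(c-c_i)^2/2\ge1/2$. By Lemma 4, $G_k(u^\circ)$ is bounded below uniformly in $k$, so $\|W\|$ is bounded. Each $\mathbf K$ layer contributes a factor $1$ to $P$. The normalized margin of this network is therefore at least some $\gamma_1>0$ independent of $L$ and $V$.

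**Small weight decay.** Minimizers exist because every class occurs, so that the objective is coercive up to adding a constant to $b$. Multiplying the reference classifier by a constant gives $\mathcal L\le1/4$ with $\|\theta\|^2=O(L)$. For $\lambda\le\lambda_0/L$ and $\lambda_0$ small, the minimum of $\mathcal L+\lambda\|\theta\|^2$ is thus at most $1/2$.

**Margin of optimal networks.** For every network,
$$
\log(1+e^{-M})\le\mathcal L\le NCe^{-M}. \tag{7}
$$
If $\mathcal L\le1/2$, this gives $M\ge1/3$ and $e^{-M}\le2\mathcal L$. Let $\theta$ be optimally trained. In both cases of Definition 1 we have $M>0$, so no layer vanishes. Rescale the reference network to have the same layer norms as $\theta$, and rescale its intercept accordingly. Its minimal margin is at least $\gamma_1P$.

In case (b), this gives $\gamma(\theta)\ge\gamma_1$. In case (a), it gives $\mathcal L\le NCe^{-\gamma_1P}$, and so
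$$
\gamma_1P\le M+\log(2NC)\le M\big(1+3\log(2NC)\big).
$$
We take $\gamma_0:=\gamma_1/(1+3\log(2NC))$. ∎

## C Proof of Theorem 1

**Normalization.** Rescale the weights so that $\|U_j\|=\|W\|=1$ and $\|F_\ell\|=1/\rho$. Divide $z$ by $\Gamma$ and $b$ by $P$, and replace GAP by $\frac1n\sum_u$. By homogeneity, this multiplies $B$ by a constant and divides the scores by $P$. In these units, the following facts hold.

- The minimal margin is $\gamma(\theta)$, and $\|H_0(\xi)\|\le1$ for all $\xi$.
- Each layer is positively homogeneous and, by Lemma 1, $1$-Lipschitz.
- The map $H\mapsto\frac1nW\sum_uH(u)$ is linear and $1$-Lipschitz.

**The signal survives.** Take $i,j$ with $c_i\ne c_j$. The intercepts cancel in $m_{i,c_j}+m_{j,c_i}$. Since activations are non-negative,
$$
2\gamma(\theta)\le m_{i,c_j}+m_{j,c_i}\le\sqrt2\,\|B(\xi_i)-B(\xi_j)\|\le2\|B(\xi_*)\| .
$$
Writing $X_\ell:=H_\ell(\xi_*)$, we obtain $\gamma(\theta)\le\|X_L\|\le\|X_\ell\|\le1$ for all $\ell$.

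**Areas do not.** By Lemma 2, $|H_\ell(\xi)\wedge X_\ell|\le e^{-\kappa\ell/12}$. The orthogonal projection of $H_\ell(\xi)$ on $\mathbb RX_\ell$ is a non-negative multiple of $X_\ell$. Therefore
$$
\min_{t\ge0}\|H_\ell(\xi)-tX_\ell\|\le\frac{e^{-\kappa\ell/12}}{\|X_\ell\|}\le\frac{e^{-\kappa\ell/12}}{\gamma(\theta)}. \tag{8}
$$
Taking $\ell=L$ and using $\|X_L\|\ge\gamma(\theta)$ once more proves the theorem. ∎

## D Proof of Theorem 2

We use only two facts about $\theta$. The first is $\gamma(\theta)\ge\gamma_0$. The second holds in both cases of Definition 1:

> $(\ast)$ No network with the same layer norms has all its margins strictly larger.

We keep the normalization and notation of Appendix C. In particular, $\gamma_0\le1$.

Item 1 is trivial if $\delta\ge1$, so we assume $\delta<1$ while proving it. Set
$$
\eta:=e^{-\kappa L/36},\qquad \varepsilon:=\frac{\delta^2}{16}=\frac{4n^3\eta}{\gamma_0^2}<\frac1{16},\qquad \ell_0:=\lceil L/3\rceil,\qquad \ell_1:=\lfloor2L/3\rfloor .
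$$
The condition $\delta<1$ forces $L>72$, so $\ell_1-\ell_0\ge L/36$. For $k\ge L/3$ we have $\epsilon_k\le\varepsilon/4$, and Eq. (6) yields
$$
(1-\varepsilon/2)Z\Phi\le G_k\le(1+\varepsilon)Z\Phi. \tag{9}
$$
Finally, let $s:=\sum_uX_L(u)\in\mathbb R_+^V$ and $o:=Ws/n\in\mathbb R^C$.

**Reduction to one image.** Fix $\ell\in[\ell_0,\ell_1]$. By Eq. (8), there are $t_i\ge0$ with $\|H_\ell(\xi_i)-t_iX_\ell\|\le\eta/\gamma_0$. Apart from the intercept, the rest of the network is positively homogeneous and $1$-Lipschitz, and it sends $X_\ell$ to $o$. Hence
$$
\big|m_{i,c}-(b_{c_i}-b_c)-t_i(o_{c_i}-o_c)\big|\le\sqrt2\,\eta/\gamma_0. \tag{10}
$$
In particular $o\ne0$. Otherwise, for $c_i\neq c_j$, we would have $m_{i,c_j}+m_{j,c_i}\le2\sqrt2\eta/\gamma_0<2\gamma_0$.

**A competitor.** Write $\Pi X_\ell=x\otimes\Phi$, where $x\ge0$ and $x\ne0$. Keep the network up to layer $\ell$, and modify the rest as follows.

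- Layer $\ell+1$ outputs $\mathbf K\sum_vx_vH_\ell^{(v)}/\|x\|$ in its first channel, and zero in the others.
- The following layers apply $\mathbf K$ to this channel.
- The classifier has first column $o/\|o\|$, and its other columns vanish.

The layer norms are unchanged. The new layers send $X_\ell$ to $\zeta o$ for some $\zeta>0$. By Eq. (9) and $X_\ell\ge0$,
$$
n\zeta\|o\|=\frac1{\|x\|}\sum_vx_v\langle G_{L-\ell},X_\ell^{(v)}\rangle\ge(1-\varepsilon/2)\,Z\,\|\Pi X_\ell\| .
$$
Give the competitor the intercept $\zeta b$. By Eq. (10) and its analogue for the competitor, the new margins are at least $\zeta m_{i,c}-\sqrt2(1+\zeta)\eta/\gamma_0$. Since $m_{i,c}\ge\gamma_0$, property $(\ast)$ forces
$$
\zeta-1\le(\zeta+1)\frac{\sqrt2\eta}{\gamma_0^2}\le(\zeta+1)\frac\varepsilon4 .
$$
Thus $1/\zeta\ge1-\varepsilon/2$, and we obtain
$$
\|\Pi X_\ell\|\le\Theta:=\frac{n\|o\|}{(1-\varepsilon)Z}\qquad\text{for all }\ell\in[\ell_0,\ell_1].
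$$

**The middle layers.** Lemma 1 now gives $\|X_{\ell+1}\|^2\le(1-\kappa)\|X_\ell\|^2+\kappa\Theta^2$ on this range. Iterating, and using $\|X_{\ell_1}\|\ge\gamma_0$,
$$
\|X_{\ell_1}\|^2\le\Theta^2+\eta\le\Theta^2+\varepsilon\|X_{\ell_1}\|^2 .
$$
Since $\|s\|\ge n\|o\|$, we deduce that
$$
\|s\|^2\ge(1-\varepsilon)^3Z^2\|X_{\ell_1}\|^2. \tag{11}
$$

**The last layers.** Apply Eq. (5) to the layers after $\ell_1$, then Eqs. (9) and (11):
$$
\|X_L\|_{(0)}^2\le\|X_{\ell_1}\|^2_{(L-\ell_1)}\le(1+\varepsilon)Z\|X_{\ell_1}\|^2\le\frac{1+\varepsilon}{(1-\varepsilon)^3}\frac{\|s\|^2}Z\le(1+5\varepsilon)\frac{\|s\|^2}Z .
$$
The norm $\|\cdot\|_{(0)}$ has weight $1/\Phi$. Expanding the square gives
$$
\Big\|X_L-\frac sZ\otimes\Phi\Big\|_{(0)}^2=\|X_L\|^2_{(0)}-\frac{\|s\|^2}Z\le5\varepsilon\frac{\|s\|^2}Z .
$$
We have $Z\le n$ and $\max\Phi\le2/(n+1)$, so $\|X_L-\frac sZ\otimes\Phi\|^2\le10\varepsilon\|s/Z\|^2$. Set $\mathbf e:=s/\|s\|$. The angle between $X_L$ and $\mathbf e\otimes\Phi$ is acute, and its sine is at most $\sqrt{10\varepsilon}$.

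For any $\xi$, project $B(\xi)$ on $\mathbb RX_L$, and then project the result on $\mathbb R\,\mathbf e\otimes\Phi$. By Theorem 1, the total error is at most
$$
\varepsilon\|X_L\|+\sqrt{10\varepsilon}\,\|B(\xi)\|\le4\sqrt\varepsilon\,\beta(\xi)=\delta\beta(\xi).
$$
This is item 1.

**The saliency maps.** The map $B\mapsto\sigma(\sum_v\alpha_vB^{(v)})$ is $\|\alpha\|$-Lipschitz, and it sends $t\,\mathbf e\otimes\Phi$ to $t\,\sigma(\langle\alpha,\mathbf e\rangle)\Phi$. This gives item 2.

For the coefficients in Eq. (1), we have $\|\alpha\|\le1$ and $\Lambda\ge\sum_vW_{c,v}B^{(v)}$. Under the condition of item 3,
$$
\|\Lambda\|\ge\frac1n\sum_u\Lambda(u)\ge y_c(\xi)-b_c\ge\tau\gamma_0 .
$$
Since $\beta(\xi)\le1$, item 2 shows that the acute angle between $\Lambda$ and $\Phi$ has sine at most $\delta/(\tau\gamma_0)$. The distance between two unit vectors at an acute angle is at most $\sqrt2$ times its sine. This proves Eq. (2).

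**The last assertion.** The rows of $W$ sum to zero. Otherwise, subtracting their mean would lower $\|W\|$ without changing the margins, and scaling $(W,b)$ back up would contradict $(\ast)$.

Suppose that $b_c$ is minimal and that $y_c-y_{c'}\ge2\tau M$ for all $c'\ne c$. Then $(y_c-b_c)-(y_{c'}-b_{c'})\ge2\tau M$. Summing over $c'\neq c$ gives $C(y_c-b_c)\ge2(C-1)\tau M$, and so $y_c-b_c\ge\tau M$. ∎

## E Proofs for Section 3

### E.1 Proof of Corollary 1

We follow the standard argument that vanishing regularization maximizes the margin [22, 23].

For weights $\theta$, let $m_\epsilon(\theta)$ be the best minimal margin over all intercepts when the skip connections are multiplied by $\epsilon$. Since every class occurs, this maximum is attained, and it is continuous in $(\epsilon,\theta)$. The case $\epsilon=0$ is the model of Section 2.1. Let $\theta^*$ maximize $m_0$ on the unit sphere. By Appendix B, $m^*:=m_0(\theta^*)>0$.

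By homogeneity, the residual network with weights $R\theta$ has the same last activations, up to a factor $R^{J+L}$, as the network with weights $\theta$ and $\epsilon=R^{-2}$. Its best minimal margin is $R^qm_{R^{-2}}(\theta)$, where $q:=J+L+1$.

Take global minimizers $\theta_k$ for a sequence $\lambda_k\to0$, and let $R_k:=\|\theta_k\|$. Comparing with $R\theta^*$ for arbitrarily large fixed $R$ shows that $\mathcal L(\theta_k)\to0$. Hence $R_k\to\infty$. Comparing with $R_k\theta^*$ and using Eq. (7), we get
$$
R_k^q\,m_{R_k^{-2}}(\theta_k/R_k)\ge M(\theta_k)\ge R_k^q\,m_{R_k^{-2}}(\theta^*)-\log(2NC).
$$
Along a subsequence, $\theta_k/R_k$ therefore converges to a maximizer $\theta_\infty$ of $m_0$, and $M(\theta_k)/R_k^q\to m^*$. With its best intercept, $\theta_\infty$ is optimally trained in the sense of Definition 1(b), so Theorem 2 applies to it.

Along this subsequence, the normalized activations converge to those of $\theta_\infty$ uniformly on $\mathcal X$, and $\gamma(\theta_k)\to\gamma(\theta_\infty)\ge\gamma_0$. For the limit network, $\gamma_0\le\beta(\xi)\le1$. Hence item 1 holds for $\theta_k$ with $(1+o(1))\delta$, and items 2 and 3 follow as in Appendix D, again with $(1+o(1))\delta$. The rows of $W$ sum to zero at any minimizer, which gives the last assertion.

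Every such sequence thus has a subsequence that eventually satisfies the conclusions with $2\delta$. This proves the existence of $\lambda_1$. ∎

### E.2 Proof of Proposition 2

**Item 1.** As in Appendix D, $W_0=-W_1$. The two margins sum to $2\langle W_1,\mathrm{GAP}(B(\mathbf 1_p))\rangle$, and the intercept can split this sum arbitrarily. By $(\ast)$, the sum is maximal for the given layer norms.

Rescale so that $\|F_\ell\|=\|W_1\|=1$, and take $\alpha=W_1$. Compare with the one-channel network whose taps all equal $1/3$. This gives
$$
\sum_u\Lambda(u)\ge3^L\,\mathbb P\big(\text{a walk from }p\text{ stays in }[n]^2\text{ for }L\text{ steps}\big)\ge\frac{3^L}2, \tag{12}
$$
where the steps are uniform on $\{-1,0,1\}^2$. Indeed, by Kolmogorov's inequality, the exit probability is at most $2\cdot\frac{2L/3}{(n/8)^2}\le\frac12$.

For an upper bound, let $f_\ell(d):=\|F_\ell(d)\|$, which defines a unit vector of $\mathbb R^9$. Let $x_\ell:=\frac13\sum_df_\ell(d)\le1$, and let $d_1,\dots,d_L$ be independent with laws $f_\ell/(3x_\ell)$. The triangle inequality gives, by induction over the layers,
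$$
\Lambda(u)\le\|B(u)\|\le3^L\Big(\prod_\ell x_\ell\Big)\,\mathbb P\Big(u+\sum_\ell d_\ell=p\Big). \tag{13}
$$
Summing over $u$ and using Eq. (12), we find $\prod_\ell x_\ell\ge1/2$. Hence $x_\ell\ge1/2$ and $\sum_\ell(1-x_\ell^2)\le\log4$.

The constant $1/3$ and the two coordinates of $d/\sqrt6$ are orthonormal functions on $\{-1,0,1\}^2$. By Bessel's inequality,
$$
\|\mathbb Ed_\ell\|^2\le\frac{6(1-x_\ell^2)}{9x_\ell^2}\le\frac83(1-x_\ell^2).
$$
Independence and Cauchy–Schwarz now give $\mathbb E\|\sum_\ell d_\ell\|^2\le2L+\frac83L\log4\le6L$. By Eqs. (12) and (13),
$$
\sum_u\|u-p\|^2\Lambda(u)\le6L\cdot3^L\le12L\sum_u\Lambda(u).
$$
The bound on the share of $D$ follows from Markov's inequality.

**Item 2.** Consider the network that applies $\mathbf K$ in every layer, with classifier weights $(-1,1)/\sqrt2$ and the best intercept. Here $\Gamma\le n$, so its normalized margin is at least $G_L(p)/(\sqrt2n^2)$. By Lemma 4, $G_L(p)\ge\Phi(p)/\max\Phi\ge\sin^2(7\pi/64)$.

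The last step of Appendix B then shows that, for every $L$, we can take $\gamma_0$ equal to an absolute constant times $n^{-2}$. The blank image is classified correctly, so $b_1<b_0$. The proof of Theorem 2 therefore gives Eq. (2) for class $1$ with $\tau=1/2$, which is the claim. ∎
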